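# Statistical Inference When the Morse-Smale Complex Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function increases along the gradient lines that fill each cell of its Morse-Smale complex. This suggests using the complex as a multivariate shape constraint. We determine when the constraint helps, by letting an oracle reveal the true complex. The setting is Gaussian white noise on the $d$-dimensional torus, with $L_2$ distance and a Sobolev ball of smoothness $\beta$. For estimation, the oracle lowers the asymptotic minimax risk if and only if $\frac12\lfloor d/2\rfloor<\beta\le1$. Thus it never helps when $d\ge4$, and we show that it gains at most a constant factor when $d=2,3$. For testing, the oracle gives a nearly parametric rate when $d=1$. When $d\ge2$ it leaves the limiting minimax power exactly unchanged, provided the complex comes from a function whose Hessians at the extrema have condition number less than two. Under the same conditions, it does not improve the separation rate in the two-sample problem for densities.

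## 1. Introduction

Let $f$ be a regression function, or the difference of two densities, on a $d$-dimensional domain. Almost every gradient line of $f$ runs from a local minimum to a local maximum. Grouping the lines by their endpoints gives the cells of the Morse-Smale complex. When $d=1$ the cells are the intervals of monotonicity, and knowing them is valuable for both estimation and testing.

Chen, Genovese and Wasserman (2017) proposed to carry this idea to higher dimensions. They view the complex as an extension of isotonic regression, and this view motivates their version of Morse-Smale regression (Gerber et al., 2013). They also propose a two-sample test that is meant to draw extra power from the shape information in the cells. Their theory concerns how well the complex can be estimated.

We ask what can be gained once the complex is available. An oracle hands the statistician every critical point, ascending manifold and descending manifold of $f$, without error. No method based on an estimated complex can do better than the best use of this oracle.

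*Main results.* We work with Sobolev balls of smoothness $\beta>0$ on the torus and with $L_2$ distance. The noise is Gaussian except in Corollary 6.

1. *What monotonicity on a cell means (Section 4.1).* Inside a cell, a sphere on which $f$ is high cannot link a sphere on which $f$ is low (Lemma 2). For $\beta\le\min\{1,\frac12\lfloor d/2\rfloor\}$, the Sobolev norm does not see this restriction. On an open set of nearly full volume, functions with any given complex then approximate every compactly supported smooth function (Theorem 3).

2. *Regression (Section 4.2).* For every complex, the oracle improves on Pinsker's minimax risk if and only if $\frac12\lfloor d/2\rfloor<\beta\le1$ (Theorem 4).

3. *Two-sample testing (Section 4.3).* For $d\ge2$ and every $\beta$, the oracle does not change the limiting minimax power (Theorem 5). Here we need a roundness condition (R) at the extrema. Any complex can be made to satisfy it by a change in arbitrarily small neighborhoods of the extrema. For $d=1$ the oracle improves the rate polynomially (Proposition 7).

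The usual least favorable alternatives for testing have a polynomially growing number of critical points, so the oracle rules them out. We replace them by finitely many long coiled ridges, which create no new critical point and have nearly the same covariance.

*Related work.* The unconstrained benchmarks are due to Pinsker (1980) and Ermakov (1990); see also Ingster and Suslina (2003) and, for two samples, Arias-Castro, Pelletier and Saligrama (2018). On the line, monotonicity does not help in estimating sufficiently smooth functions (Kiefer, 1982; Efromovich, 2001), but it helps greatly in testing (Diakonikolas, Kane and Nikishkin, 2015; Wei, Wainwright and Guntuboyina, 2019). Multivariate extensions of isotonic regression usually rely on the coordinate order (Han et al., 2019; Fang, Guntuboyina and Sen, 2021). Arias-Castro and Qiao (2026) study inference for the gradient lines themselves. We know of no earlier minimax theory with a prescribed complex for $d\ge2$.

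Several of our tools are borrowed. The rearrangement and cancellation of critical points follow Milnor (1965). Linking numbers, and the threshold $\lfloor d/2\rfloor$, appear in the study of Jacobians of Sobolev homeomorphisms (Hencl and Malý, 2010; Campbell, Hencl and Tengvall, 2018). Hiding a signal along a random path goes back to Arias-Castro et al. (2008). That a linear posterior mean forces a Gaussian prior is classical (Diaconis and Ylvisaker, 1979), and we use an approximate form of it. Deducing exact power from a tight second moment is an idea used by Moitra and Wein (2023).

## 2. Morse Theory

Let $\mathbb K=\mathbb R^d/\mathbb Z^d$. Smooth means $C^\infty$. Fix a smooth *Morse function* $g$ on $\mathbb K$, that is, one with nondegenerate Hessians at its critical points. Let $\pi_t$ be the flow of $\nabla g$.

The *descending manifold* of a critical point $c$ consists of the points $x$ with $\pi_t(x)\to c$ as $t\to\infty$. Its dimension is the *index* of $c$. The *ascending manifold* is defined with $t\to-\infty$. A *cell* is a nonempty intersection of the descending manifold of a maximum with the ascending manifold of a minimum. The union $\Omega$ of the cells is open and has volume one.

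Let $\mathcal M(g)$ be the set of smooth Morse functions with the same critical points as $g$, and with the same ascending and descending manifold at each of them. This is the set of functions with the same complex as $g$. It is invariant under adding constants and multiplying by positive constants. We do not need Smale's transversality condition. If $g$ satisfies it, so does every member of $\mathcal M(g)$.

Call a smooth $f$ a *deformation* of $g$ if there is a compact set $C\subset\Omega$ such that $\nabla f\neq0$ on $C$, and $\nabla f$ is a smooth positive multiple of $\nabla g$ outside $C$. If $f$ is a deformation and $T$ is a diffeomorphism with compact support in $\Omega$, then $f\circ T$ is a deformation.

## 3. Applications in Statistics

We observe
$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad x\in\mathbb K,$$
where $dW$ is Gaussian white noise. Let $\theta_k$ and $y_k$, $k\in\mathbb Z^d$, be the Fourier coefficients of $f$ and $dY$. Fix $\beta,L>0$ and put
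$$\|f\|_{H^\beta}^2=\sum_k\max(1,|k|)^{2\beta}|\theta_k|^2,\qquad \mathcal F=\{f:\|f\|_{H^\beta}\le L\},\qquad \mathcal F(g)=\mathcal F\cap\mathcal M(g).$$

### 3.1 Morse-Smale Regression

Define
$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_2^2,$$
and define $R_n(g)$ in the same way with $\mathcal F(g)$. In the second problem the estimator may depend on $g$. For example, it may fit a linear or nonparametric model on each true cell.

Let $S_0(\xi)=(|\xi|^{-\beta}-1)_+$. Define $\kappa$ and $\sigma_n$ by
$$\kappa^{2\beta+d}\int|\xi|^{2\beta}S_0(\xi)\,d\xi=nL^2,\qquad \sigma_n^2=\kappa^d/n .$$
Pinsker's theorem states that
$$R_n=(1+o(1))\,\sigma_n^2\int(1-|\xi|^\beta)_+\,d\xi. \tag{1}$$
This risk is attained by the linear estimator $\hat f_{\rm lin}$ with coefficients $(1-|k/\kappa|^\beta)_+y_k$.

### 3.2 Two Sample Comparison

Now think of $f$ as the difference between two populations. Fix $\alpha\in(0,1)$. The minimax power at separation $\rho$ is
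$$\Pi_n(\rho)=\sup_{\varphi:\ \mathbb E_0\varphi\le\alpha}\ \inf\{\mathbb E_f\varphi: f\in\mathcal F,\ \|f\|_2\ge\rho\}.$$
Define $\Pi_n(\rho;g)$ in the same way with $\mathcal F(g)$. Clearly $\Pi_n(\rho)\le\Pi_n(\rho;g)$.

Let $S$ be the probability density on $\mathbb R^d$ proportional to $(1-|\xi|^{2\beta})_+$. For $c_0>0$ define $\rho_n$, $m_n$ and $u>0$ by
$$\rho_n=c_0n^{-2\beta/(4\beta+d)},\qquad \rho_n^2m_n^{2\beta}\int|\xi|^{2\beta}S=L^2,\qquad u^2=\tfrac12n^2\rho_n^4m_n^{-d}\int S^2. \tag{2}$$
The number $u$ does not depend on $n$. Ermakov's theorem states that $\Pi_n(\rho_n)\to\Phi(u-z_\alpha)$, where $\Phi$ is the normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 4. Theoretical Analysis

All proofs are in the Appendix.

### 4.1 Rigidity and Flexibility of the Morse-Smale Complex

**Lemma 1.** *Every deformation of $g$ belongs to $\mathcal M(g)$.*

**Lemma 2 (No linking in a cell).** *Let $\Sigma_1,\Sigma_2$ be disjoint spheres whose dimensions add up to $d-1$. Suppose they lie in a ball contained in $\Omega$ and have linking number one. Then every $f\in\mathcal M(g)$ satisfies $\min_{\Sigma_1}f\le\max_{\Sigma_2}f$.*

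For $d=1$ the spheres are two interlaced pairs of points. For $d=2$ they are a pair of points and a circle. For $d=3$ they can be two circles. In general both can have dimension at most $\lfloor d/2\rfloor$. A Sobolev function is continuous on almost every translate of such a sphere when $\beta>\frac12\lfloor d/2\rfloor$, which explains the threshold below.

**Theorem 3 (Flexibility).** *Let $d\ge2$ and $0<\beta\le\min\{1,\frac12\lfloor d/2\rfloor\}$. For each $\delta>0$ there is an open set $O\subset\Omega$ of volume at least $1-\delta$ such that every $w\in C_c^\infty(O)$ is an $H^\beta$ limit of members of $\mathcal M(g)$.*

### 4.2 Minimax Risk of Morse-Smale Regression

**Theorem 4 (Value of the complex for estimation).** *Let $d\ge1$, $\beta>0$, and let $g$ be any smooth Morse function.*

*(i) If $\beta>1$ or $\beta\le\frac12\lfloor d/2\rfloor$, then $R_n(g)/R_n\to1$.*

*(ii) If $\frac12\lfloor d/2\rfloor<\beta\le1$, then $\limsup R_n(g)/R_n<1$.*

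*(iii) If $d\ge2$, then $\liminf R_n(g)/R_n>0$.*

So the oracle helps for $0<\beta\le1$ on the circle, for $\frac12<\beta\le1$ in dimensions two and three, and in no other case. The answer is the same for every complex.

### 4.3 Minimax Power of Morse-Smale Tests

**Assumption (R):** At each local maximum and minimum of $g$, the largest absolute eigenvalue of the Hessian is less than twice the smallest.

This keeps the cells from being too narrow near the extrema. It does not restrict the rest of the complex. Indeed, given any $g$, take a small superlevel component around each maximum and a small sublevel component around each minimum. Compose $g$ with a diffeomorphism supported in these sets that fixes the extrema and makes the Hessians there scalar. The new function satisfies (R). Its complex differs from that of $g$ only inside those sets, because an ascending or descending line that enters the corresponding set cannot leave it.

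**Theorem 5 (Value of the complex for testing).** *Let $d\ge2$ and $\beta>0$, and assume (R). For every $c_0>0$, with $\rho_n$ and $u$ as in (2),*
$$\lim_n\Pi_n(\rho_n;g)=\lim_n\Pi_n(\rho_n)=\Phi(u-z_\alpha).$$

The alternatives in the proof all have the form $f_n\circ T$, where $f_n$ is deterministic and $T$ is a diffeomorphism. The minimax power therefore stays the same if the oracle also reveals the critical values, the persistence diagrams and the Reeb graph.

**Corollary 6 (Densities).** *Let $d\ge2$ and assume (R). We observe two independent samples of size $n$ from densities $p,q\le2$ on $\mathbb K$. We test $p=q$ at level $\alpha$ against $\|p-q\|_2\ge\rho$.*

*If $\rho\,n^{2\beta/(4\beta+d)}\to0$, the minimax power over $p-q\in\mathcal F(g)$ tends to $\alpha$. If $\rho\,n^{2\beta/(4\beta+d)}\to\infty$, the minimax power over $p-q\in\mathcal F$ tends to one.*

For comparison we record the one-dimensional case, which follows from a familiar argument for monotone signals.

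**Proposition 7.** *If $d=1$ and $n\rho^2/\sqrt{\log n}\to\infty$, then $\Pi_n(\rho;g)\to1$.*

## 5. Discussion

In the setting studied here, the analogy between Morse-Smale cells and intervals of monotonicity has a narrow statistical range. For estimation it survives in dimensions two and three, for rough functions, and only in the constant. For testing under (R) it ends at $d=1$.

These are worst-case statements. They do not contradict the simulations of Chen, Genovese and Wasserman (2017), which compare two particular tests at particular alternatives. They also do not bear on the use of the complex for clustering or visualization.

Two questions remain open.

- *The constant.* We show that the gain in Theorem 4(ii) is strict, but we do not compute it.
- *Elongated extrema.* We do not know whether Theorem 5 holds without (R). Our construction raises a small plateau around each maximum, and without (R) this plateau can be detected.

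## Appendix: Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the scale $m$.

Fix a smooth nonincreasing function $\vartheta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For small $r$, define the *plateau function* $B_r$ as $\pm\vartheta(|g-g(c)|/r^2)$ near each extremum $c$, with the plus sign at maxima, and as zero elsewhere. Its gradient is a smooth nonnegative multiple of $\nabla g$. Its support has volume $O(r^d)$, and its derivatives of order $j$ are $O(r^{-j})$.

### A.1 The two lemmas

**Proof of Lemma 1.** The critical points of $f$ are those of $g$, and the Hessians there are positive multiples of those of $g$. The set $\mathbb K\setminus\Omega$ is a union of gradient lines of $g$ that miss $C$. These are also gradient lines of $f$. Hence each component $E$ of $\Omega$ is invariant under the flow of $\nabla f$.

A gradient line of $f$ in $E$ converges to a critical point. It eventually stays outside $C$, where it is a gradient line of $g$ in $E$. So its limit is the maximum that $g$ assigns to $E$. The same argument applies backward in time. ∎

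**Proof of Lemma 2.** Suppose the inequality fails. Move $\Sigma_1$ by the ascending flow of $f$ and $\Sigma_2$ by the descending flow. The values of $f$ on the two spheres remain separated, so the spheres remain disjoint. They are null-homologous, so their linking number is defined and stays equal to one. But the ball lies in a single cell. The spheres therefore converge uniformly to two different points, and eventually have linking number zero. ∎

### A.2 Proof of Theorem 3

We use the following standard facts (Milnor, 1965, Sections 3–5; Hirsch, 1976, Chapters 4 and 8).

- A Morse function $v$ has a gradient-like field $X$ for which every orbit joining two critical points ends at the one of strictly larger index. In suitable coordinates near a critical point $c$, we have $v=v(c)+|z|^2-|y|^2$ and $X=(z,-y)$.
- Handles of consecutive indices cancel if the attaching sphere of the upper one crosses the belt sphere of the lower one transversally at exactly one point.
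- Collars and tubular neighborhoods are unique up to isotopy. In dimension at least four, homotopic systems of disjoint embedded arcs are ambient isotopic.

We also use the following bound. If $\beta\le1$, $v$ is smooth, and $\phi$ has bounded first and second derivatives, then
$$\|\phi(v+h)-\phi(v)\|_{H^\beta}\le C(\phi,v)\|h\|_{H^\beta}. \tag{3}$$
Indeed, the function on the left is bounded by $C|h|$. Its increment between $x$ and $x'$ is at most $C|h(x)-h(x')|+C|x-x'|\,|h(x)|$. Now use the difference-quotient form of the norm.

**Step 1: Reduction to a cylinder.** Take a small level sphere around each maximum. Each gradient line in $\Omega$ crosses the union of these spheres exactly once. Choose finitely many disjoint open discs in the part of the spheres that lies in $\Omega$, so that the lines through them fill volume at least $1-\delta$. Let $O$ be the union of these tubes of lines.

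Given $w$, fix $t>\|w\|_\infty+2$. Let $\phi$ be smooth and nondecreasing, equal to the identity on $[1-t,t-1]$, and constant on $(-\infty,-t]$ and on $[t,\infty)$. Put
$$g_1=\eta g+(t+2)B_r,\qquad v=g_1+w.$$
Since $\beta<d/2$, we have $\|g_1\|_{H^\beta}\to0$ as $\eta,r\downarrow0$. By (3), $\phi(v)$ is then as close to $\phi(w)=w$ as we like.

Each tube is diffeomorphic to $\mathbb R^{d-1}\times J$, where $g_1$ is the last coordinate and $J\supset[-t-1,t+1]$. We work in a compact cylinder $D\times[-t-1,t+1]$ near whose boundary $v=g_1$. After a small perturbation, $v$ is Morse there, with critical values in $(-t,t)$.

We will remove these critical points by changes inside the cylinder that alter $\phi(v)$ arbitrarily little in $H^\beta$. Once this is done in every tube, $\phi(v)+\eta'v$ is a deformation of $g$ for every $\eta'>0$. Lemma 1 then gives the theorem.

**Step 2: Two kinds of moves.** Call $\{v>t\}$ the *top* and $\{v<-t\}$ the *bottom*. A *free move* changes $v$ inside the top or the bottom and keeps its values beyond $\pm t$. It does not change $\phi(v)$.

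A *cheap move* changes one critical value. Let $c$ have index $k\ge2\beta$, and suppose that all orbits leaving $c$ reach the level $s'$. Extend the coordinates $(z,y)\in\mathbb R^{d-k}\times\mathbb R^k$ along the flow, matching levels, to a neighborhood of the ascending disc of $c$ up to that level. There $v=v(c)+|z|^2-|y|^2$, and $X$ is a positive multiple of $(z,-y)$.

For $v(c)<s<s'$, replace $v$ by
$$v+\omega(|z|^2)\,\zeta(y).$$
Here $\omega\ge0$ equals $s-v(c)$ near zero, has support in $[0,s'-v(c))$, and satisfies $\omega'>-1$. The cutoff $\zeta$ is radial, nonincreasing and equal to one near zero. The derivative of the new function along $(z,-y)$ is
$$2|z|^2(1+\omega'\zeta)+2|y|^2-\omega\,y\cdot\nabla\zeta,$$
which is positive except at $c$. So the critical points and the field $X$ are unchanged, and the value at $c$ is now $s$.

Take $\zeta(y)=N^{-1}\sum_{j=N+1}^{2N}\vartheta(2^j|y|)$. Since $2\beta\le k$, the $H^\beta(\mathbb R^k)$ inner product of the $i$th and $j$th summands is $O(2^{-c|i-j|})$. Thus $\|\zeta\|_{H^\beta}^2=O(1/N)$, and by (3) the change in $\phi(v)$ is arbitrarily small. In the same way, a point of index $k$ can be lowered cheaply if $d-k\ge2\beta$.

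**Step 3: The case $\beta\le\frac12$.** Form a graph whose vertices are the lower face of the cylinder and the points of index $0$. Its edges are the descending arcs of the points of index $1$. The graph is connected because the cylinder is. Choose a spanning tree.

Lower the points of index $0$, and then the points of index $1$ in the tree, into the bottom. Raise all the others into the top, in order of decreasing index. With this order, and with target levels that increase with the index, the condition on orbits holds at each move. The moves are cheap because $d-1\ge1\ge2\beta$.

The handles in the bottom form a tree, so they cancel by a free move. Now $\{v\le t\}$ has no critical points, so it is a collar of the lower face. By uniqueness of collars, the top is also a product. A last free move removes its critical points.

**Step 4: The case $\beta\le1$, $d\ge4$.** Lower all points of index $0$ and $1$ into the bottom. Raise all points of index at least $2$ into the top. Cancel a spanning tree as before. The bottom is now a collar of the lower face with some $1$-handles attached.

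The cores of these handles are disjoint arcs in a cylinder of dimension at least four. Up to ambient isotopy they are therefore small standard arches, side by side. Hence the complement of the bottom contains disjoint $2$-discs, one under each arch. The boundary of each disc crosses the belt sphere of its own handle once and misses the other belt spheres.

There are no critical values in $[-t,t]$, so the flow identifies this complement with the closure of the top. By a free move, choose $v$ in the top so that these discs are the descending discs of its lowest critical points. These points have index $2$. Since $d-2\ge2\ge2\beta$, they can be lowered cheaply into the bottom, where they cancel the $1$-handles. We finish as in Step 3. ∎

### A.3 A coiled ridge

Let $d\ge2$. Let $\psi\ne0$ be a radial function in $C_c^\infty(\mathbb R^{d-1})$, also viewed as a function of the radius. Let $\gamma_0$ be a smooth graph over the $x_1$-axis that joins the centers of two opposite faces of the unit cube through its interior, and follows the axis near its ends. For large $b$, define the periodic *pattern*
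$$P(x)=A\,\psi\big(\operatorname{dist}(x,\ b(\gamma_0+\mathbb Z^d))\big),$$
where $A$ makes the mean of $P^2$ equal to one. Put $M=\|P\|_\infty$. Let $Q\subset\Omega$ be a finite union of disjoint closed cubes with sides parallel to the axes.

**Lemma 8.** *For all large $m$ there is a finite union of curves $\gamma$ such that*
$$F=MB_r+(1-|B_r|)\Psi,\qquad \Psi(x)=A\psi(m\operatorname{dist}(x,\gamma)),$$
*has the following properties.*

*(a) $F(x)=P(mx)$ on $Q$, except within $O(1/m)$ of $\partial Q$. Outside $Q$, the curves do not depend on $m$ and have finite length. Also $\|\nabla^jF\|_\infty\le C_jm^j$ for all $j$.*

*(b) There is a smooth $v$ such that $F+\eta v$ is a deformation of $g$ for all $\eta>0$.*

*Here $r$ may be any sufficiently small constant. Under (R) we may instead take $r=o(m^{-1/2})$.*

**Proof.** In each component of $\Omega$ that contains some of the cubes, pick a gradient line. By the disc theorem (Hirsch, 1976, Chapter 8), a compactly supported diffeomorphism of the component carries small flow boxes along this line onto the cubes. The image of the line then crosses each cube once, along its central $x_d$-axis.

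Divide space into small cubes of side $b/m$. Replace each central segment by an arc that runs through the rows of small cubes, back and forth and layer by layer. Along each row it follows the scaled copies of $\gamma_0$. Make the turns, and the connections to the two ends of the segment, within $O(1/m)$ of $\partial Q$, using straight pieces and finitely many shapes scaled by $b/m$.

The arc is isotopic to the segment with its ends fixed. This is automatic for $d\ne3$. For $d=3$ it holds because, once the rows are straightened, the arc is nondecreasing in $x_3$. So the union $\gamma$ of the resulting curves is the image of the chosen gradient lines under a diffeomorphism $T_0$. The support of $T_0$ lies in a compact set $C_0\subset\Omega$ that does not depend on $m$.

Consider the normal tube of radius $O(1/m)$ that carries $\Psi$, cut off just inside $\{|B_r|=1\}$. For fixed $r$ and large $m$, it is embedded and lies in $\Omega$.

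To allow smaller $r$, consider a maximum $c$ whose absolute Hessian eigenvalues lie in $[\lambda_-,\lambda_+]$. In a small ball around $c$, the time-$t$ flow multiplies distances by a factor between $e^{-(\lambda_++\epsilon)t}$ and $e^{-(\lambda_--\epsilon)t}$. Apply the flow to a fixed ball in $\Omega$ centered on the chosen line. This shows that points $x$ of the line near $c$ satisfy
$$\operatorname{dist}(x,\mathbb K\setminus\Omega)\ge c'|x-c|^{\varrho},\qquad \varrho=\frac{\lambda_++\epsilon}{\lambda_--\epsilon}.$$
Minima are treated in the same way. Under (R), choose $\varrho'<2$ larger than all these exponents and put $r=m^{-1/\varrho'}$. Then $1/m\ll r^{\varrho}$ and $r\ll m^{-1/2}$. The derivatives of order $j$ of $\nabla g/|\nabla g|$ are $O(r^{-j})$ along the tube. So the tube is again embedded and lies in $\Omega$. This proves (a).

Use coordinates $(s,y)$ on the tube, where $s$ is arclength and $y$ is the position in a parallel normal frame. The function $v_0=g\circ T_0^{-1}$ has positive derivative along $\gamma$. Where $v_0=g$ near the ends, $\partial_sv_0>0$ on the full width of the tube.

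Compose $v_0$ with a diffeomorphism, supported in the tube of double radius, that acts on the tube by $(s,y)\mapsto(s,e(s)y)$. Take $e$ to be a very small constant over a neighborhood of $C_0$, and $e=1$ near the extrema. In between, take $|e'|\le C$. The transition adds only $O(1/m)$ to the $s$-derivative. The result $v$ is a deformation of $g$, equals $g$ on the support of $B_r$, and satisfies $\partial_sv>0$ on the whole tube.

On the tube, $\partial_sF=(M\mp\Psi)\,\partial_sB_r\ge0$, so $\partial_s(F+\eta v)>0$. Off the tube, $\nabla(F+\eta v)$ is a positive multiple of $\nabla v$. This proves (b). ∎

### A.4 Proof of Theorem 4

**Part (i).** We need only a lower bound for $R_n(g)$. Fix $\delta>0$. Let $G$ be the centered stationary Gaussian field on $\mathbb K$ whose Fourier coefficients have variances
$$s_k=(1-\delta)^2n^{-1}S_0(k/\kappa)\,1(|k|\ge\delta\kappa).$$
Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, and use the prior $f=f_0+\chi G$.

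- If $\beta>1$, let $f_0=\eta g$, with $\eta>0$ and $\|f_0\|_{H^\beta}\le\delta L/2$.
- Otherwise let $f_0=0$, and take $\chi$ supported in the set $O$ of Theorem 3.

In both cases $\int\chi^2$ can be arbitrarily close to one.

By the law of large numbers, $\|G\|_{H^\beta}\le(1-\delta)L+o_{\mathbb P}(1)$. The frequencies of $G$ exceed $\delta\kappa$, and the Fourier coefficients of $\chi$ decay rapidly. So commuting $\chi$ with the Sobolev weights gives $\|\chi G\|_{H^\beta}\le(1+O(1/\kappa))\|G\|_{H^\beta}$.

If $\beta>1$, then $\|\chi G\|_{C^1}=O_{\mathbb P}(\kappa^{1-\beta}\sqrt{\log n})=o_{\mathbb P}(1)$, so $f$ is a deformation of $g$ with probability tending to one. In the other case we apply Theorem 3. Thus, with probability tending to one, $f$ lies in the $L_2$ closure of $\mathcal F(g)$ and $\|f-f_0\|_2\le C_\delta\sigma_n$.

Risks are lower semicontinuous in $f$, so taking the closure does not change the minimax risk. Project any estimator onto the ball of radius $C_\delta\sigma_n$ around $f_0$. This can only reduce the loss on the event just described. The complementary event then contributes $o(\sigma_n^2)$ to the Bayes risk. Hence $R_n(g)$ is at least the Bayes risk of the Gaussian prior, minus $o(\sigma_n^2)$.

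Let $\Gamma$ be the covariance operator of $G$. The Bayes risk is $\sum_j\lambda_j/(1+n\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\Gamma^{1/2}\chi^2\Gamma^{1/2}$. This operator is at most $\Gamma$, and its trace is $\operatorname{tr}\Gamma\int\chi^2$ by stationarity. The function $\lambda/(1+n\lambda)$ is increasing and $1$-Lipschitz. So the Bayes risk is at least
$$\sum_k\frac{s_k}{1+ns_k}-\Big(1-\int\chi^2\Big)\operatorname{tr}\Gamma,\qquad \operatorname{tr}\Gamma\le C_\delta\sigma_n^2 .$$
Divide by $\sigma_n^2$. Let $n\to\infty$, then $\int\chi^2\to1$, and then $\delta\to0$. The limit is $\int S_0/(1+S_0)$, which is the constant in (1).

**Part (ii).** Suppose $R_n(g)/R_n\to1$ along a subsequence. The class $\mathcal F(g)$ is precompact in $L_2$. By the minimax theorem, it carries finitely supported priors with Bayes risk $(1-o(1))R_n$. Since $\hat f_{\rm lin}$ has risk at most $(1+o(1))R_n$, orthogonality gives
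$$\mathbb E\big\|\mathbb E(f\mid Y)-\hat f_{\rm lin}\big\|_2^2=o(\sigma_n^2). \tag{4}$$
We show that this forces $f$ to be locally Gaussian. Let $U$ be uniform on $\mathbb K$, independent of everything else.

Let $a$ be a bounded Riemann integrable function supported in $\{\delta\le|\xi|\le1\}$, with $a(-\xi)=\overline{a(\xi)}$. Let $\mathsf A$ and $\mathsf B$ be the Fourier multipliers with symbols $a(k/\kappa)$ and $a(k/\kappa)|k/\kappa|^{-\beta}$. Then
$$\mathsf B(f-\hat f_{\rm lin})=\mathsf A\,dY-n^{-1/2}\,\mathsf B\,dW. \tag{5}$$
Put $Z=\sigma_n^{-1}(\mathsf A\,dY)(U)$, and let $\tau$ be bounded with a bounded continuous derivative. Evaluate (5) at $U$, multiply by $\sigma_n^{-1}\tau(Z)$, and take expectations. The left side tends to zero by (4). Gaussian integration by parts in $W$ then gives
$$\mathbb E[Z\tau(Z)]-\Big(\int|a|^2|\xi|^{-\beta}\Big)\mathbb E\tau'(Z)\to0 .$$
By Stein's criterion, $Z\Rightarrow N(0,\int|a|^2|\xi|^{-\beta})$. The noise part of $Z$ is Gaussian, is independent of $(f,U)$, and has variance tending to $\int|a|^2$. Dividing characteristic functions, we get
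$$\sigma_n^{-1}(\mathsf Af)(U)\Rightarrow N\Big(0,\int|a|^2S_0\Big). \tag{6}$$

Next we control the remaining frequencies. Let $\mu_n=\sigma_n^{-2}\sum_k\mathbb E|\theta_k|^2\delta_{k/\kappa}$. The Sobolev constraint gives
$$\int|\xi|^{2\beta}d\mu_n\le\int|\xi|^{2\beta}S_0. \tag{7}$$
Apply (6) and Fatou's lemma with $a=|\xi|^\beta1(\delta\le|\xi|\le1)$. This annulus already uses up (7), apart from an amount that vanishes with $\delta$. So
$$\lim_{\delta\to0}\limsup_n\int_{|\xi|\notin[\delta,1]}|\xi|^{2\beta}d\mu_n=0. \tag{8}$$

Put $X_n(z)=\sigma_n^{-1}\{f(U+z/\kappa)-f(U)\}$. A linear combination of values of $X_n$ has symbol $\sum_jc_j(e^{2\pi i\xi\cdot z_j}-1)$. This is $O(|\xi|^\beta)$ because $\beta\le1$. By (6) and (8), the finite-dimensional distributions of $X_n$ converge to those of a Gaussian field $X$ with $X(0)=0$, stationary increments and spectral density $S_0$. Also, by (7),
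$$\mathbb E|X_n(z)-X_n(z')|^2\le C|z-z'|^{2\beta}.$$

Fix linked spheres $\Sigma_1,\Sigma_2\subset\mathbb R^d\setminus\{0\}$ of dimensions at most $\lfloor d/2\rfloor<2\beta$. By Kolmogorov's tightness criterion, $X_n\Rightarrow X$ in $C(\Sigma_1\cup\Sigma_2)$.

The law of $X$ has full support in this space. Otherwise a nonzero signed measure $\nu$ on the spheres would annihilate $X$. Its Fourier transform would be constant on the unit ball, and hence everywhere. Then $\nu$ would be concentrated at the origin, which is impossible. Therefore
$$\liminf_n\mathbb P\Big(\min_{\Sigma_1}X_n>\max_{\Sigma_2}X_n\Big)>0.$$
But with probability tending to one, the spheres $U+\Sigma_i/\kappa$ lie in a ball contained in $\Omega$. This contradicts Lemma 2.

**Part (iii).** Apply Lemma 8 with a fixed $r$ and $m=n^{1/(2\beta+d)}$. For small $c$ and sufficiently small $\eta$, the deformation $f_0=cm^{-\beta}(F+\eta v)$ has $\|f_0\|_{H^\beta}\le L/2$. Since $P$ is periodic and nonconstant, $Q$ contains on the order of $m^d$ disjoint balls of radius $c/m$ on which $|\nabla f_0|\ge cm^{1-\beta}$.

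In each ball add a smooth bump of height $\pm c'm^{-\beta}$, with $c'$ small. Every choice of signs gives a deformation in $\mathcal F$. Changing one sign costs Kullback-Leibler divergence $O(nm^{-2\beta-d})=O(1)$. Assouad's lemma gives $R_n(g)\ge cm^{-2\beta}$, which is of the order of $R_n$. ∎

### A.5 Hiding the ridge

**Lemma 9.** *Let $d\ge2$, assume (R), and fix $\delta>0$. For all large $m$ there are a function $H_0$, a random diffeomorphism $T$ and a random function $H_1$ such that $H=H_0\circ T\in\mathcal M(g)$ and the following hold.*

*(a) $\|H-H_1\|_2^2\le\delta m^{-d/2}$, $\ \|H\|_\infty+\|H_1\|_\infty\le C$, and $|\int H_1|\le Cm^{-d/2}$.*

*(b) Both $H$ and $H_1$ have $L_2$ norm at least one and squared $H^\beta$ norm at most $(1+\delta)m^{2\beta}\int|\xi|^{2\beta}S$.*

*(c) If $H_1'$ is an independent copy of $H_1$, then for every fixed $t>0$,*
$$\limsup_m\ \log\mathbb E\exp\big(t\,m^{d/2}\langle H_1,H_1'\rangle\big)\le\tfrac12(1+\delta)\,t^2\int S^2 .$$

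**Proof.** It is enough to prove (b) and (c) up to factors $1+O(\delta)$. We can then multiply the functions by a constant and decrease $\delta$. Put $K=2d+1$.

**Step 1: The profile.** Let $\psi$ be radial with $\|\psi\|_2=1$. Place the measure $|\hat\psi|^2$ on a uniformly random hyperplane through the origin. The average is the probability density
$$S_\psi(\xi)=c_d\,|\hat\psi(|\xi|)|^2/|\xi|$$
on $\mathbb R^d$. We choose $\psi\in C_c^\infty$, orthogonal to all polynomials of degree at most $K$, such that
$$\int S_\psi^2\le(1+\delta)\int S^2,\qquad \int|\xi|^{2\beta}S_\psi\le(1+\delta)\int|\xi|^{2\beta}S .$$
To do so, approximate $(|\xi|S/c_d)^{1/2}$ by a smooth radial $\hat\psi_0$ supported in $\{0<|\xi|<1\}$. Then normalize $\Delta^K(\vartheta(|\cdot|/R)\,\Delta^{-K}\psi_0)$ for large $R$.

In normal coordinates around a curve, the volume element is affine in $y$. Let $\Psi_1=A\,\zeta(s)\psi(y)$, with $|\zeta|\le1$, be supported on an embedded tube whose radius is less than half the radius of curvature. Approximating a smooth function $h$ by a polynomial of degree less than $K$ on each normal disc gives
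$$\Big|\int\Psi_1h\Big|\le C_\psi A\int_{\rm tube}|\nabla^Kh|. \tag{9}$$

**Step 2: A random displacement.** Let $\chi$ be smooth, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. On $\mathbb R^d/N\mathbb Z^d$ put
$$V(x)=\sum_{j\in\mathbb Z^d/N\mathbb Z^d}\chi(x-j)\{a_j+D_j(x-j)\}.$$
The entries of the vectors $a_j$ and matrices $D_j$ are independent, with a common $C_c^\infty$ density. All derivatives of $V$ are bounded, and $V$ has a finite range of dependence.

For $x\ne x'$, the pair
$$\Big(V(x),\ \frac{V(x')-V(x)}{\min(1,|x-x'|)}\Big) \tag{10}$$
is a uniformly surjective linear image of boundedly many coefficients. If $|x-x'|\le\frac12$, this follows from the term whose $j$ is nearest to $x$. Otherwise, use affine functions that vanish at one of the two points. So (10) has a smooth density whose support and derivatives are bounded uniformly in $x,x'$. Likewise $\nabla V(x)$ has a smooth density, which is continuous and periodic in $x$.

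Put $\Lambda_x=I+\epsilon\nabla V(x)$, where $\epsilon>0$ is fixed so that $\|\Lambda_x-I\|\le\delta$. For $\xi\ne0$ let $p_{x,\xi}$ be the density of $\Lambda_x^\top\xi$. It depends continuously on $(x,\xi)$ as an element of $L_2$, and $\|p_{x,\xi}\|_2\le C|\xi|^{-d/2}$. By Minkowski's inequality,
$$\Big\|\int p_{x,\xi}\,S_\psi(\xi)\,d\xi\Big\|_2\le(1+O(\delta))\|S_\psi\|_2 .$$

**Step 3: The pattern.** Let $c_P(z)$ be the mean of $P(\cdot)P(\cdot+z)$. Let $\mu_P$ be the probability measure with Fourier transform $c_P$. As $b\to\infty$, $c_P(z)$ tends to the average of $(\psi*\psi)(z_{\perp e})$ over the unit tangents $e$ of $\gamma_0$, weighted by arclength. Here $z_{\perp e}$ is the projection of $z$ orthogonal to $e$.

By taking $\gamma_0$ to be a fine smoothed zigzag, we can make its tangents as nearly uniform on a hemisphere as we like. So there is a sequence of patterns along which $\mu_P$ converges weakly to $S_\psi(\xi)\,d\xi$.

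Along this sequence, $A^2$ times the volume fraction of the tube stays bounded. Hence $\int|\xi|^{2j}d\mu_P\le C_j$ for every integer $j\ge0$. Also, (9) and the Cauchy-Schwarz inequality, applied to periodic $h$, give $\int|\xi|^{-2K}d\mu_P\le C$. These bounds give uniform integrability at infinity and at zero. We may therefore fix a pattern with
$$\int|\xi|^{2\beta}d\mu_P\le(1+O(\delta))\int|\xi|^{2\beta}S \tag{11}$$
and, by Plancherel's identity and Step 2,
$$\sup_x\int\{\mathbb E\,c_P(\Lambda_xz)\}^2dz=\sup_x\Big\|\int p_{x,\xi}\,\mu_P(d\xi)\Big\|_2^2\le(1+O(\delta))\int S^2. \tag{12}$$

**Step 4: The functions.** Choose $Q$ of volume at least $1-\delta$. Take $F$ and $v$ from Lemma 8 with $r=o(m^{-1/2})$. Let $F_1=\zeta(s)\Psi$, where the smooth cutoff $\zeta$ vanishes within arclength $\delta'$ of the extrema and equals one beyond arclength $2\delta'$. Then
$$\|F-F_1\|_2^2\le C(r^d+\delta'm^{1-d}).$$
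Since $d-1\ge d/2$, we can fix $\delta'$ so that this is at most $\delta m^{-d/2}/4$ for large $m$.

Take $\chi_0\in C_c^\infty(\Omega)$, with values in $[0,1]$, equal to one on a fixed neighborhood of the support of $F_1$. Put $N=\lceil m^{3/4}\rceil$ and
$$T(x)=x+\epsilon N^{-1}\chi_0(x)V(Nx),\qquad H_0=F+\eta v,\qquad H_1=F_1\circ T .$$
For large $m$, $T$ is a diffeomorphism with compact support in $\Omega$. So $H\in\mathcal M(g)$. We take the deterministic number $\eta=\eta(m)>0$ so small that $\eta\,v\circ T$ is negligible in all the norms involved. This proves the first two claims in (a).

From now on we magnify the torus by the factor $m$, and we put $\ell=m/N\sim m^{1/4}$. Then
$$H_1(x)=F_1\big(x+\epsilon\ell V(x/\ell)\big).$$
Apply (9) with $h$ equal to the Jacobian determinant of $T^{-1}$. It shows that the mean of $H_1$ is $O(\ell^{-K})$, which completes (a).

**Step 5: Norms.** Apart from a vanishing fraction of the volume, $H$ and $H_1$ equal $P\circ T$ on $mQ$ and vanish elsewhere, up to the negligible term in $\eta$. Their derivatives are bounded. On cubes of side $\ell^{1/3}$, the map $T$ is within $o(1)$ of an affine map with linear part $\Lambda_{x/\ell}$.

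So the autocorrelation of either function at a fixed lag $z$ is
$$m^{-d}\int_{mQ}c_P(\Lambda_{x/\ell}z)\,dx+o(1),$$
uniformly over realizations. Thus its spectral measure $\sum_k|\theta_k|^2\delta_{k/m}$ is asymptotically a mixture of the images of $\mu_P$ under the maps $\Lambda_x^\top$, with total mass $\operatorname{Vol}(Q)$. All its moments are bounded, so the same approximation holds for the moment of order $2\beta$. Now (b) follows from (11).

**Step 6: The overlap.** Let $\mathcal C(x,x')=\mathbb E H_1(x)H_1(x')$ and $\varsigma=\min(\ell,|x-x'|)$. If $p$ is the density of (10) at the points $x/\ell$ and $x'/\ell$, then
$$\mathcal C(x,x')=\iint F_1(x+\epsilon\ell w)\,F_1(x'+\epsilon\ell w+\epsilon\varsigma w')\,p(w,w')\,dw\,dw' .$$
Applying (9) to the integral in $w'$ gives $|\mathcal C(x,x')|\le C(1+\varsigma)^{-K}$. In the same way, $|\mathbb EH_1(x)|\le C\ell^{-K}$.

Let $z$ be fixed and let $x\in mQ$ be farther than $C\ell$ from the boundary. The integral in $w$ then averages over many periods of $P$, so
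$$\mathcal C(x,x+z)=\mathbb E\,c_P(\Lambda_{x/\ell}z)+o(1),$$
uniformly in $x$. The other points $x$ at which $\mathcal C(x,\cdot)\neq0$ fill a vanishing fraction of the volume. Since $m^d\ell^{-2K}\to0$, dominated convergence and (12) give
$$\limsup_m\ m^{-d}\iint\mathcal C^2\le(1+O(\delta))\int S^2. \tag{13}$$

The exponent in (c) is $Z=tm^{-d/2}\int H_1H_1'$. It satisfies
$$\mathbb EZ=O(m^{d/2}\ell^{-2K})\to0,\qquad \mathbb EZ^2=t^2m^{-d}\iint\mathcal C^2 .$$
Write $Z=\sum_jZ_j$ by splitting the integral over cubes of side $\ell$. The $Z_j$ have a dependency graph of bounded degree. Moreover,
$$|Z_j|\le Cm^{-d/2}\ell^d\to0,\qquad \sum_j\mathbb EZ_j^2\le t^2m^{-d}\iint\mathcal C^2\le C .$$
So the sum of their third absolute moments tends to zero. By the central limit theorem under local dependence (Chen and Shao, 2004), $Z\Rightarrow N(0,s^2)$ along any subsequence on which $\mathbb EZ^2\to s^2$.

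Finally, divide the cubes into boundedly many classes, each consisting of independent variables. Hölder's inequality gives $\mathbb Ee^{2Z}\le\exp(2\mathbb EZ+C\sum_j\mathbb EZ_j^2)\le C$. Hence $\mathbb Ee^Z\to e^{s^2/2}$ along the subsequence, and (c) follows from (13). ∎

### A.6 The testing results

**Proof of Theorem 5.** We first recall Ermakov's test, since we need it at all levels. Let
$$Z_n=\frac{\sum_kS(k/m_n)(n|y_k|^2-1)}{\{2\sum_kS(k/m_n)^2\}^{1/2}} .$$
Under the null, $Z_n\Rightarrow N(0,1)$. For $f\in\mathcal F$ with $\|f\|_2\ge\rho_n$,
$$\sum_kS(k/m_n)|\theta_k|^2\ge S(0)\big(\rho_n^2-L^2m_n^{-2\beta}\big)=\rho_n^2\int S^2,$$
so $\mathbb E_fZ_n\ge u+o(1)$. Shrinking $f$ makes $Z_n$ stochastically smaller, so we may assume equality. The part of $Z_n$ that is linear in the noise then has variance $O(m_n^{-d/2})$. Thus, at every level $\alpha$, the power is at least $G(\alpha)+o(1)$ uniformly in $f$, where $G(\alpha)=\Phi(u-z_\alpha)$.

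For the converse, apply Lemma 9 with $m=(1+\delta)^{-1/(2\beta)}m_n$. The number $t=n\rho_n^2m^{-d/2}$ does not depend on $n$. Let $\mathbb P_H$ and $\mathbb P_1$ be the mixture laws of the data when $f=\rho_nH$ and when $f=\rho_nH_1$. By (b), the first prior is supported on the alternative with the oracle, and the second on the alternative without it. By (a), the total variation distance between $\mathbb P_H$ and $\mathbb P_1$ is at most $\sqrt{t\delta}$.

Let $G_n(\alpha)$ be the power of the most powerful level-$\alpha$ test of $\mathbb P_0$ against $\mathbb P_1$. Ermakov's test shows that $\liminf G_n\ge G$ pointwise. The derivative $G_n'$ is the decreasing rearrangement of the likelihood ratio. So, by (c),
$$\int_0^1(G_n')^2=\mathbb E\exp\big(n\rho_n^2\langle H_1,H_1'\rangle\big)\le e^{u^2}+O(\delta)+o(1).$$

The function $G'(\alpha)=e^{uz_\alpha-u^2/2}$ decreases to zero, and $\int_0^1(G')^2=e^{u^2}$. By Fubini's theorem and Fatou's lemma,
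$$\liminf_n\int_0^1G'G_n'=\liminf_n\int_0^1G_n\,d(-G')\ge\int_0^1G\,d(-G')=e^{u^2}.$$
Expanding the square gives $\limsup\int_0^1(G_n'-G')^2=O(\delta)$. Hence
$$\limsup_n\Pi_n(\rho_n;g)\le\limsup_nG_n(\alpha)+\sqrt{t\delta}\le G(\alpha)+O(\sqrt\delta).$$
Let $\delta\to0$. ∎

**Proof of Corollary 6.** Use the functions from the previous proof, with $c_0$ small. Take $q=1$ and $p=1+\rho_n(H-\int H)$. For large $n$, $p$ is a density bounded by two, $p-q\in\mathcal F(g)$, and $\|p-q\|_2\ge\rho_n/2\ge\rho$.

By the Hellinger bound for product measures, replacing $H$ by $H_1$ changes the law of the sample by $O(\sqrt{t\delta})$ in total variation. After this replacement, the second moment of the likelihood ratio is
$$\mathbb E\Big(1+\rho_n^2\Big\langle H_1-\int H_1,\ H_1'-\int H_1'\Big\rangle\Big)^n\le e^{u^2}+O(\delta)+o(1),$$
by Lemma 9(a) and (c). Since $u\to0$ as $c_0\to0$, the first claim follows.

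For the second claim, put $m=n^{2/(4\beta+d)}$ and $D=\sum_{|k|\le m}|\theta_k|^2$, where $\theta_k$ now refers to $p-q$. Then $D\ge\|p-q\|_2^2-L^2m^{-2\beta}$. For bounded densities, the usual unbiased U-statistic for $D$ has variance $O(m^d/n^2+D/n)$. Chebyshev's inequality completes the proof. ∎

**Proof of Proposition 7.** Cut each cell at the points at relative distance $2^{-j}$, $j\ge1$, from its ends. Adjacent pieces have comparable lengths. By monotonicity, $|f|$ on a piece is at most the larger of the absolute averages of $f$ over its two neighbors.

Keep the $O(\log n)$ pieces longer than $n^{-a}$, together with their neighbors. Since $H^\beta$ embeds in $L_q$ for some $q>2$, the shorter pieces contribute at most $1/n$ to $\|f\|_2^2$ when $a$ is large. The projection of $f$ onto the step functions on the retained pieces therefore has squared norm at least $c(\|f\|_2^2-1/n)$. A chi-squared test with $O(\log n)$ degrees of freedom detects it. ∎

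## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 1726–1757.

Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30.

Arias-Castro, E. and Qiao, W. (2026). Confidence bands for the gradient lines of a density function. arXiv:2606.14087.

Campbell, D., Hencl, S. and Tengvall, V. (2018). Approximation of $W^{1,p}$ Sobolev homeomorphism by diffeomorphisms and the signs of the Jacobian. *Adv. Math.* 331.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32.

Chen, Y.-C., Genovese, C. R. and Wasserman, L. (2017). Statistical inference using the Morse-Smale complex. *Electron. J. Stat.* 11. arXiv:1506.08826.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* 7.

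Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *Proc. FOCS*.

Efromovich, S. (2001). Density estimation under random censorship and order restrictions. *J. Amer. Statist. Assoc.* 96.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35.

Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49, 769–792.

Gerber, S., Rübel, O., Bremer, P.-T., Pascucci, V. and Whitaker, R. T. (2013). Morse–Smale regression. *J. Comput. Graph. Statist.* 22.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.

Hencl, S. and Malý, J. (2010). Jacobians of Sobolev homeomorphisms. *Calc. Var. Partial Differential Equations* 38.

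Hirsch, M. W. (1976). *Differential Topology*. Springer.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kiefer, J. (1982). Optimum rates for non-parametric density and regression estimates, under order restrictions. In *Statistics and Probability: Essays in Honor of C. R. Rao*. North-Holland.

Milnor, J. (1965). *Lectures on the h-Cobordism Theorem*. Princeton University Press.

Moitra, A. and Wein, A. S. (2023). Precise error rates for computationally efficient testing. arXiv preprint.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16.

Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones. *Ann. Statist.* 47.
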